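\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\biboptions{numbers,sort&compress}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{exam}{Example}
\newtheorem{coro}{Corollary}

\begin{document}
\begin{frontmatter}
\title{Exact and approximate generation of pure Gaussian states with a diagonal passive Hamiltonian and $K$ dissipative channels}
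\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $N$ uncoupled oscillators with freely chosen real frequencies, connected to $K$ vacuum channels by arbitrary linear coupling operators. Ma, Petersen and Woolley found the pure steady states for $K=1$; they are products of one-mode and two-mode states. For all $N$ and $K$, we determine which zero-mean pure Gaussian states are steady states, and which are limits of steady states when the parameters and the relaxation time are allowed to be unbounded. The state $\exp(\frac12\sum W_{jk}\hat a_j^*\hat a_k^*)|0\rangle$ is such a limit if and only if $W$ is a limit of symmetric Cauchy-like matrices with real nodes and displacement rank at most $2K-1$. We also express this condition as a finite recursive test on $W$. It follows that one channel can approximate pure states that are entangled across every bipartition of any number of modes. Almost every pure state needs $N$ channels for exact generation, but only $N/2-O(\sqrt N)$ for approximate generation.
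\end{abstract}

\begin{keyword}
Linear quantum system, Covariance assignment, Pure Gaussian state, Diagonal passive Hamiltonian, Approximate generation, Displacement rank.
\end{keyword}
\end{frontmatter}

\section{Introduction}
Covariance assignment asks for a stable stochastic system whose stationary covariance matrix has a prescribed value~\cite{HS87}. For linear quantum systems, it includes the dissipative generation of pure Gaussian states. Koga and Yamamoto~\cite{KY12,Y12} parametrized all the systems that generate a given state of this kind. These systems usually need many interactions or many reservoirs, so it is natural to ask what can be done with fewer.

Ma, Petersen and Woolley~\cite{MPW} answered this question for a diagonal passive Hamiltonian and one dissipative channel. Up to a relabelling of the modes, the pure steady states are products of two-mode squeezed states, vacuum modes, and at most one arbitrary one-mode state. In particular, entanglement never involves more than two modes. Later work allowed passive couplings between the oscillators and placed the reservoir on one site~\cite{MWPY16,MWPY17,YC18,ZV21}. There, as Yanay and Clerk~\cite{YC18} and Zippilli and Vitali~\cite{ZV21} showed, purity is governed by a chiral symmetry of the Hamiltonian.

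These characterizations concern steady states that are exactly pure. For state preparation it is enough to come arbitrarily close to the target, and this can be a weaker requirement. Approximate stabilization of finite-dimensional systems is discussed in~\cite{TLCV12}. Popkov, Presilla and Schmidt~\cite{PP16,PPS17} showed, also in finite dimensions, that a state which is not an eigenstate of the Hamiltonian can be approached as the strength of a fixed dissipator tends to infinity. Our construction is a Gaussian, two-scale version of their idea. A full characterization also requires a converse that covers every sequence of systems, including those whose frequencies and couplings separate into many scales.

In this paper, we extend the main theorem of~\cite{MPW} to any number $K$ of channels and to approximate generation. We keep its model: the inputs are in the vacuum state, the frequencies are arbitrary real numbers, and the coupling operators are arbitrary linear combinations of the quadratures. A zero-mean pure Gaussian state is described by a complex symmetric matrix $W$. The exact problem has a short solution in terms of the graph of $W$ (Theorem~\ref{thm:exact}). The main result (Theorem~\ref{thm:main}) is that the state is a limit of steady states with $K$ channels if and only if $W$ is a limit of matrices
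\[
\left[\frac{x_j^{\top}x_k}{\omega_j+\omega_k}\right]_{j,k=1}^{N},\qquad x_j\in\mathbb{C}^{2K-1},\quad \omega_j\in\mathbb{R}.
\]
These are symmetric Cauchy-like matrices of displacement rank at most $2K-1$~\cite{KS95}. The theorem also gives an equivalent test that involves no limits. Thus the restriction to pairwise entanglement in~\cite{MPW} disappears once an arbitrarily small error is allowed, although a precise obstruction remains. The price is that relaxation becomes slow as the error tends to zero (Remark~\ref{rmk:cost}).

Section~\ref{sec:prelim} sets up the state and system descriptions. Section~\ref{sec:constraints} states the constraints and the two notions of generation. Section~\ref{sec:char} contains the theorems and their proofs. Section~\ref{sec:example} treats three examples, and Section~\ref{sec:conclusion} lists some open questions.

\textit{Notation.} We write $\bar A$, $A^{\top}$ and $A^{\dagger}$ for the conjugate, transpose and adjoint of a matrix. Its column space is $\col A$, its operator and Frobenius norms are $\|A\|$ and $\|A\|_F$, and its $j$th largest singular value is $\sigma_j(A)$, taken to be zero if $j$ exceeds its size. For subsets $\cI,\cJ$ of $[N]=\{1,\dots,N\}$, $A_{\cI,\cJ}$ is the corresponding submatrix, $A_{\cI}$ consists of the rows in $\cI$, and $\cI^c=[N]\setminus\cI$. The vector $\hat a^{\#}$ is the entrywise adjoint of a vector $\hat a$ of operators. A $2N\times2N$ matrix $A$ has $N\times N$ blocks $A_{11},A_{12},A_{21},A_{22}$. We put $P_1=\diag[I,0]$, $P_2=\diag[0,I]$, $J=P_1-P_2$ and $F=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$.

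\section{Preliminaries}\label{sec:prelim}
Let $\hat a$ be the vector of annihilation operators $\hat a_j=(\hat q_j+i\hat p_j)/\sqrt2$ of $N$ modes. A zero-mean pure Gaussian state is annihilated by $\hat p-Z\hat q$ for a unique symmetric matrix $Z$ with positive definite imaginary part, its Gaussian graph matrix~\cite{MFL11}. We use the Cayley transform $W=(I-iZ)^{-1}(I+iZ)$, which ranges over
\[
\mathbb{D}_N=\{W=W^{\top}\in\mathbb{C}^{N\times N}:\ \|W\|<1\}.
\]
The state is then $\psi_W\propto\exp(\frac12\sum W_{jk}\hat a_j^*\hat a_k^*)|0\rangle$. It factorizes over a partition of the modes exactly when $W$ is block diagonal for that partition.

Fix a target $W\in\mathbb{D}_N$ and put $E=(I-W\bar W)^{-1/2}$. Then $\psi_W$ is the vacuum of the modes $\hat b=E(\hat a-W\hat a^{\#})$. In doubled-up form, $\breve b=\left[\begin{smallmatrix}\hat b\\ \hat b^{\#}\end{smallmatrix}\right]=S\left[\begin{smallmatrix}\hat a\\ \hat a^{\#}\end{smallmatrix}\right]$, where
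\begin{equation}\label{eq:S}
S=\diag[E,\bar E]\begin{bmatrix}I&-W\\-\bar W&I\end{bmatrix},\qquad
S^{-1}=\begin{bmatrix}I&W\\ \bar W&I\end{bmatrix}\diag[E,\bar E].
\end{equation}
We have $SJS^{\dagger}=J$ and
\[
\|S\|\,\|S^{-1}\|=\gamma,\qquad \gamma\triangleq\frac{1+\|W\|}{1-\|W\|}.
\]

We describe all systems in the coordinates $\breve b$. Up to a constant, a quadratic Hamiltonian has the form $\hat H=\frac12\breve b^{\dagger}JD\breve b$, with $JD$ Hermitian and $F\bar DF=-D$. A vector of $K$ linear coupling operators has the form $\hat L=-B^{\dagger}J\breve b$, with $B\in\mathbb{C}^{2N\times K}$ arbitrary. Put $\tilde B=F\bar B$ and $\cB=[B\ \ \tilde B]$. The quantum stochastic differential equation of the system~\cite{Y12} reads
\begin{equation}\label{eq:A}
d\breve b=\cA\,\breve b\,dt+B\,d\hat A+\tilde B\,d\hat A^{\#},\qquad
\cA=-iD-\tfrac12(BB^{\dagger}-\tilde B\tilde B^{\dagger})J,
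\end{equation}
where $\hat A$ consists of $K$ vacuum fields. The system is strictly stable if $\cA$ is Hurwitz. It then has a zero-mean Gaussian steady state. In this state the positive semidefinite matrices $\Gamma=\langle\breve b\breve b^{\dagger}\rangle$ and $\tilde\Gamma=F\bar\Gamma F=\Gamma-J$ satisfy
\begin{equation}\label{eq:lyap}
\cA\Gamma+\Gamma\cA^{\dagger}+BB^{\dagger}=0,\qquad
\cA\tilde\Gamma+\tilde\Gamma\cA^{\dagger}+\tilde B\tilde B^{\dagger}=0 .
\end{equation}
Their sum $V=\Gamma+\tilde\Gamma$ is twice the covariance matrix. It satisfies $\cA V+V\cA^{\dagger}+\cB\cB^{\dagger}=0$, and the target corresponds to $V=I$.

We define the error $\eps\ge0$ of the steady state by
\[
\eps^2=\sum_j\langle\hat b_j^*\hat b_j\rangle=\tr\Gamma_{22}=\tr\tilde\Gamma_{11}=\tfrac14\tr(V-I).
\]
The fidelity with $\psi_W$ is at least $1-\eps^2$. Since $\Gamma\ge0$, $\Gamma_{11}=I+\bar\Gamma_{22}$ and $V-I=2(\Gamma-P_1)$, we have
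\begin{equation}\label{eq:Veps}
\|V-I\|\le2\eps^2+2\eps\sqrt{1+\eps^2}.
\end{equation}
Hence $\eps\to0$ if and only if the covariance matrix tends to that of $\psi_W$.

\section{Constraints}\label{sec:constraints}
We consider systems~\eqref{eq:A} with the following two properties.
\begin{itemize}
\item[(C1)] The Hamiltonian is $\hat H=\sum_j\omega_j\hat a_j^*\hat a_j$, where $\Omega=\diag[\omega_1,\dots,\omega_N]$ is real.
\item[(C2)] There are at most $K$ channels. That is, $B$ has $K$ columns, some of which may be zero.
\end{itemize}
For $K=1$ these are the constraints of~\cite{MPW}. By~\eqref{eq:S}, the constraint (C1) means that
\begin{equation}\label{eq:D}
D=S\diag[\Omega,-\Omega]S^{-1}=\begin{bmatrix}G&Q\\-\bar Q&-\bar G\end{bmatrix},
\end{equation}
where
\begin{equation}\label{eq:GQ}
G=E(\Omega+W\Omega\bar W)E,\qquad Q=E(\Omega W+W\Omega)E^{\top}.
\end{equation}
The Hermitian block $G$ conserves the number of $\hat b$-quanta, and the symmetric block $Q$ creates them in pairs. The rank of $Q$ is that of $\Omega W+W\Omega$, which is called the displacement rank of $W$ with respect to $\Omega$.

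\begin{definition}
The state $\psi_W$ is \emph{generated} with $K$ channels if some strictly stable system subject to (C1) and (C2) has $\eps=0$. It is \emph{approximable} with $K$ channels if the infimum of $\eps$ over all such systems is zero. The least such values of $K$ are denoted by $K_{\rm e}(W)$ and $K_{\rm a}(W)$, respectively.
\end{definition}

In an approximating sequence, both $\Omega$ and $B$ may vary without restriction. In particular, $\hat L$ need not annihilate the target. The pure states that are approximable with $K$ channels form a closed subset of $\mathbb{D}_N$, because their covariance matrices lie in the closure of the set of steady-state covariance matrices.

\section{Characterization}\label{sec:char}
We begin with four lemmas. The first two give the obstruction, the third gives the construction, and the fourth is used to pass between frequency scales.

\begin{lem}\label{lem:stein}
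Let $\cA$ be Hurwitz and let $\delta=\re s>0$. Put $R=(sI-\cA)^{-1}$, $Y=2\delta R-I$ and $\tau=1-|\det Y|^2$. Then $\tau>0$. If $\cA X+X\cA^{\dagger}+TT^{\dagger}=0$, then
\begin{equation}\label{eq:stein}
X-YXY^{\dagger}=2\delta\,RTT^{\dagger}R^{\dagger}\le\tau X .
\end{equation}
If moreover $X>0$, then $\tau\le2\delta\tr(X^{-1}RTT^{\dagger}R^{\dagger})$.
\end{lem}

\begin{proof}
We have $Y=R(\bar sI+\cA)$, so the eigenvalues of $Y$ lie in the open unit disc and $\tau>0$. The equality in~\eqref{eq:stein} follows from
\[
(sI-\cA)X(sI-\cA)^{\dagger}-(\bar sI+\cA)X(\bar sI+\cA)^{\dagger}=-2\delta(\cA X+X\cA^{\dagger}).
\]
Suppose $X>0$. Then $X^{-1/2}YX^{1/2}$ is a contraction. Its squared singular values $t_j\in[0,1]$ have product $1-\tau$, so
\[
\max_j(1-t_j)\le\tau\le\sum_j(1-t_j).
\]
The numbers $1-t_j$ are the eigenvalues of $X^{-1/2}(X-YXY^{\dagger})X^{-1/2}$, which proves both inequalities. If $X$ is singular, replace $TT^{\dagger}$ by $TT^{\dagger}+\eta I$ and let $\eta\downarrow0$.
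\end{proof}

\begin{lem}\label{lem:bound}
Suppose that a strictly stable system subject to (C1) and (C2) has error $\eps\le1/6$. For $c\in\mathbb{R}$ and $\delta>0$, put $f(x)=(1+i(x-c)/\delta)^{-1}$ and
\[
W^f=\big[(f(\omega_j)-f(-\omega_k))W_{jk}\big]_{j,k=1}^N .
\]
Then $\sigma_{2K}(W^f)\le(\gamma+4)\eps$.
\end{lem}

\begin{proof}
Put $s=\delta-ic$, and take $R,Y,\tau$ from Lemma~\ref{lem:stein}. We compare $Y$ with the corresponding matrix for the undamped system,
\[
U=2\delta(sI+iD)^{-1}-I=S\diag[2f(\Omega)-I,\ 2f(-\Omega)-I]\,S^{-1}.
\]

The middle factor is a diagonal unitary matrix. Hence $\|U\|\le\gamma$ and $UJU^{\dagger}=U^{\dagger}JU=J$. These identities give
\[
U_{11}U_{11}^{\dagger}=I+U_{12}U_{12}^{\dagger},\qquad U_{11}^{\dagger}U_{11}=I+U_{21}^{\dagger}U_{21},
\]
so $U_{12}$ and $U_{21}$ have the same singular values. By~\eqref{eq:S}, $U_{12}=2EW^f\bar E$, and $\|E^{-1}\|\le1$. It therefore suffices to show that one of $\sigma_{2K}(U_{12})$ and $\sigma_{2K}(U_{21})$ is at most $(2\gamma+7)\eps$.

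First we show that $Y$ is nearly block diagonal. By~\eqref{eq:Veps}, $\frac12I\le V\le\frac32I$. Since $YVY^{\dagger}\le V$, we get $\|Y\|\le\sqrt3<2$. Let $x=P_2x$ be a unit vector and let $y=Y^{\dagger}x$. From $Y\Gamma Y^{\dagger}\le\Gamma$ we obtain $\|\Gamma^{1/2}y\|\le\|\Gamma^{1/2}x\|\le\eps$. As $\Gamma_{11}\ge I$,
\[
\|P_1y\|\le\|\Gamma^{1/2}P_1y\|\le\|\Gamma^{1/2}y\|+\|\Gamma^{1/2}P_2y\|\le3\eps .
\]
Thus $\|Y_{21}\|\le3\eps$. The same argument with $\tilde\Gamma$ gives $\|Y_{12}\|\le3\eps$.

Next, the resolvent identity gives
\[
U-Y=\delta R(BB^{\dagger}-\tilde B\tilde B^{\dagger})J(sI+iD)^{-1}.
\]
So the range of $U-Y$ lies in $\mathcal U=\col(R\cB)$, which has dimension at most $2K$. We now show that one direction of $\mathcal U$ is negligible. Applying Lemma~\ref{lem:stein} to $\Gamma$, $\tilde\Gamma$ and $V$, we find
\[
2\delta\|P_2RB\|_F^2\le\tau\eps^2,\qquad
2\delta\|P_1R\tilde B\|_F^2\le\tau\eps^2,\qquad
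0<\tau\le4\delta\|R\cB\|_F^2 .
\]
Therefore
\[
\|P_2RB\|_F^2+\|P_1R\tilde B\|_F^2\le4\eps^2\big(\|RB\|_F^2+\|R\tilde B\|_F^2\big),
\]
and $R\cB\ne0$. Normalizing a suitable nonzero column of $R\cB$, we obtain a unit vector $v\in\mathcal U$ with $\|P_2v\|\le2\eps$ or $\|P_1v\|\le2\eps$. In the first case, write
\[
P_2UP_1=P_2YP_1+P_2vv^{\dagger}(U-Y)P_1+P_2(I-vv^{\dagger})(U-Y)P_1 .
\]
The last term has rank at most $2K-1$, and the first two have total norm at most $3\eps+2\eps(\gamma+2)$. Hence $\sigma_{2K}(U_{21})\le(2\gamma+7)\eps$. In the second case, interchanging $P_1$ and $P_2$ gives the same bound for $U_{12}$.
\end{proof}

\begin{lem}\label{lem:zeno}
Let $1\le K\le N$ and $W\in\mathbb{D}_N$. Suppose that $\Omega$ is real and diagonal and that
\begin{equation}\label{eq:yzw}
\Omega W+W\Omega=yz^{\top}+zy^{\top}+ww^{\top},\qquad y,z\in\mathbb{C}^{N\times(K-1)},\quad w\in\mathbb{C}^N .
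\end{equation}
Let $\Pi$ be the orthogonal projection onto $\mathcal N=(\col Ey)^{\perp}$, let $G_0$ be the compression of $G$ to $\mathcal N$, and let $w_0=\Pi Ew$. Suppose that $(G_0,w_0)$ is controllable on $\mathcal N$. Choose $e\in\mathbb{C}^{N\times(K-1)}$ with $ee^{\dagger}=I-\Pi$, and take
\[
\hat L=r^{\dagger}\hat b,\qquad r=[\kappa e\ \ \ \mu Ew],
\]
with $\kappa,\mu$ real and $\mu^2>2$. Then the system is strictly stable for all large $\kappa$, and
\[
\limsup_{\kappa\to\infty}\|V-I\|\le\frac{2}{\mu^2-2}.
\]
In particular, $\psi_W$ is approximable with $K$ channels. If $K=1$, then $y$, $z$ and $\kappa$ are absent, and the system is strictly stable with $\|V-I\|\le2/(\mu^2-2)$.
\end{lem}

\begin{proof}
Here $\cA=-iD-\frac12\diag[rr^{\dagger},\bar rr^{\top}]$. Put $\cP=\diag[\Pi,\bar\Pi]$. Then $\cA=\cA'-\frac{\kappa^2}{2}(I-\cP)$ with $\cA'$ independent of $\kappa$. When $\cA$ is Hurwitz, $\Delta=V-I$ is the solution of
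\begin{equation}\label{eq:Delta}
\cA\Delta+\Delta\cA^{\dagger}+\cQ=0,\qquad
\cQ=\cA+\cA^{\dagger}+\cB\cB^{\dagger}=\begin{bmatrix}0&-2iQ\\2i\bar Q&0\end{bmatrix}.
\end{equation}
Let $\cA_0$ and $\cQ_0$ be the compressions of $\cA'$ and $\cQ$ to the range of $\cP$.

We first treat the compressed system. Since $\Pi Ey=0$, equations~\eqref{eq:GQ} and~\eqref{eq:yzw} give $\Pi Q\Pi^{\top}=w_0w_0^{\top}$. With $\Theta=\diag[w_0w_0^{\dagger},\bar w_0w_0^{\top}]$, it follows that
\[
-2\Theta\le\cQ_0\le2\Theta,\qquad
\cA_0+\cA_0^{\dagger}=\cQ_0-\mu^2\Theta\le-(\mu^2-2)\Theta .
\]
Suppose that $\cA_0\xi=\lambda\xi$ with $\xi=(\xi_1,\xi_2)\ne0$ and $\re\lambda\ge0$. Then $\Theta\xi=0$, so $\cA_0$ acts on $\xi$ as $\diag[-iG_0,i\bar G_0]$. Thus $\xi_1$ or $\bar\xi_2$ is an eigenvector of $G_0$ orthogonal to $w_0$, contrary to controllability. Hence $\cA_0$ is Hurwitz. The map $\mathcal L(X)=\int_0^\infty e^{\cA_0t}Xe^{\cA_0^{\dagger}t}dt$ preserves order, and
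\[
I=\mathcal L(-\cA_0-\cA_0^{\dagger})\ge(\mu^2-2)\mathcal L(\Theta).
\]
Consequently $\|\mathcal L(\cQ_0)\|\le2/(\mu^2-2)$. For $K=1$ we have $\cP=I$, and the proof is finished.

For $K>1$ we use a singular perturbation argument. Let $X=\mathcal L(I)\oplus I>0$, where the splitting is along the range and the kernel of $\cP$. In this splitting,
\[
\cA X+X\cA^{\dagger}=\begin{bmatrix}-I&O(1)\\O(1)&-\kappa^2I+O(1)\end{bmatrix}\le-\tfrac12I
\]
for large $\kappa$. So $\cA$ is Hurwitz and $\int_0^\infty e^{\cA t}e^{\cA^{\dagger}t}dt\le2X$. Hence $\Delta$ stays bounded as $\kappa\to\infty$. Let $\Delta_\infty$ be a limit point. Dividing~\eqref{eq:Delta} by $\kappa^2$ gives $(I-\cP)\Delta_\infty+\Delta_\infty(I-\cP)=0$, so $\Delta_\infty=\cP\Delta_\infty\cP$. Compressing~\eqref{eq:Delta} to the range of $\cP$ removes the terms in $\kappa$, and passing to the limit gives $\Delta_\infty=\mathcal L(\cQ_0)\oplus0$. This proves the bound. Approximability follows by taking $\mu$ large and then $\kappa$ large.
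\end{proof}

\begin{lem}\label{lem:deform}
Let $X\in\mathbb{C}^{p\times m}$, $Y\in\mathbb{C}^{q\times m}$ and $M\in\mathbb{C}^{p\times q}$ satisfy
\[
XY^{\top}=0,\qquad\rank\begin{bmatrix}M&X\\Y^{\top}&0\end{bmatrix}\le m .
\]
Then there are matrices $X(t)$ and $Y(t)$, $t>0$, which tend to $X$ and $Y$ as $t\downarrow0$ and satisfy
\[
X(t)Y(t)^{\top}=tM,\qquad\col X(t)=\col[M\ \ X],\qquad\col Y(t)=\col[M^{\top}\ \ Y].
\]
If $X=Y$ and $M=M^{\top}$, one can take $X(t)=Y(t)$.
\end{lem}

\begin{proof}
Let $a=\rank X$ and $b=\rank Y$. Write $X=X_0T_0^{\top}$ and $Y=Y_0U_0^{\top}$, where $X_0$ and $Y_0$ have $a$ and $b$ orthonormal columns. Then $T_0$ and $U_0$ have full column rank, and $T_0^{\top}U_0=0$. Put $\Pi_X=X_0X_0^{\dagger}$, $\Pi_Y=Y_0Y_0^{\dagger}$, and
\[
M_0=(I-\Pi_X)M(I-\Pi_Y)^{\top},\qquad d=\rank M_0.
\]
Block elimination shows that the bordered matrix has rank $a+b+d$ (see also~\cite{MS74}). Hence $a+b+d\le m$. Take a full-rank factorization $M_0=X_2Y_2^{\top}$, and put
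\[
X_1=(I-\tfrac12\Pi_X)M\bar Y_0,\qquad Y_1=(I-\tfrac12\Pi_Y)M^{\top}\bar X_0 .
\]
Then $M=X_0Y_1^{\top}+X_1Y_0^{\top}+X_2Y_2^{\top}$. The columns of $X_1,X_2$ lie in $\col[M\ X]$, and those of $Y_1,Y_2$ lie in $\col[M^{\top}\ Y]$.

Choose $T_1\in\mathbb{C}^{m\times b}$ with $T_1^{\top}U_0=I$. The kernel of $U_0^{\top}$ has dimension $m-b\ge a+d$, so it contains the columns of a matrix $T_2\in\mathbb{C}^{m\times d}$ such that $[T_0\ T_2]$ has full column rank. Then $[T_0\ T_1\ T_2]$ has full column rank, and we can find $U_1,U_2$ with
\begin{equation}\label{eq:dual}
[T_0\ \ T_1\ \ T_2]^{\top}[U_1\ \ U_0\ \ U_2]=I .
\end{equation}
Define
\begin{align*}
X(t)&=X_0T_0^{\top}+tX_1T_1^{\top}+\sqrt t\,X_2T_2^{\top},\\
Y(t)&=Y_0U_0^{\top}+tY_1U_1^{\top}+\sqrt t\,Y_2U_2^{\top}.
\end{align*}
By~\eqref{eq:dual}, $X(t)Y(t)^{\top}=tM$ and $\col X(t)=\col[X_0\ X_1\ X_2]=\col[M\ X]$. The same holds for $Y(t)$.

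In the symmetric case, take $Y_0=X_0$ and $U_0=T_0$, so that $Y_1=X_1$. The matrix $M_0$ is symmetric, so Takagi's factorization~\cite{HJ12} allows $Y_2=X_2$. Choose $T$ with $T_0^{\top}T=I$, and put $T_1=T-\frac12T_0T^{\top}T$. Then $T_0^{\top}T_1=I$ and $T_1^{\top}T_1=0$. The bilinear form $x^{\top}y$ is nondegenerate on $\ker[T_0\ T_1]^{\top}$, which has dimension $m-2a\ge d$. We can therefore choose the columns of $T_2$ in this kernel with $T_2^{\top}T_2=I$. Now~\eqref{eq:dual} holds with $U_1=T_1$ and $U_2=T_2$.
\end{proof}

We can now state the results, starting with exact generation. The \emph{graph of $W$} has vertex set $[N]$ and an edge $jk$ whenever $W_{jk}\ne0$. A nonzero diagonal entry is a loop and counts as an odd cycle. Let $n_0$ be the total number of vertices in the connected components that are not bipartite. Let $n_1$ be the largest size of a colour class of a bipartite component, with $n_1=0$ if there is none. An isolated vertex without a loop has classes of sizes $1$ and $0$.

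\begin{thm}\label{thm:exact}
For every $W\in\mathbb{D}_N$, we have $K_{\rm e}(W)=\max\{n_0,n_1\}$.
\end{thm}

\begin{proof}
We have $\eps=0$ if and only if $\Gamma=P_1$. Substitute $P_1$ in~\eqref{eq:lyap}. The $(2,2)$ block gives $P_2B=0$, that is, $\hat L=r^{\dagger}\hat b$ for some $r\in\mathbb{C}^{N\times K}$. The $(2,1)$ block then gives $Q=0$. Conversely, these two conditions make $P_1$ a solution. They are the conditions of~\cite{KY12,Y12} in the present coordinates.

Now $Q=0$ means $\Omega W=-W\Omega$. Then $\Omega$ commutes with $W\bar W$, so $G=\Omega$. Thus $\cA$ is Hurwitz if and only if $-i\Omega-\frac12rr^{\dagger}$ is, that is, if and only if no eigenvector of $\Omega$ lies in $\ker r^{\dagger}$. Such an $r$ exists exactly when every eigenvalue of $\Omega$ has multiplicity at most $K$.

Finally, $\Omega W=-W\Omega$ says that $\omega_j=-\omega_k$ along every edge. So $\omega$ vanishes on the components that are not bipartite, and takes values $t$ and $-t$ on the two classes of a bipartite component. Some multiplicity is therefore at least $\max\{n_0,n_1\}$. Equality is attained by using distinct positive values of $t$ for the bipartite components.
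\end{proof}

\begin{rmk}
For $K=1$, the components must be single edges or isolated vertices, and at most one loop is allowed, on an isolated vertex. This is the main theorem of~\cite{MPW}. The relation $\Omega W=-W\Omega$ is the equation $Z\Omega Z=-\Omega$ used there, and is a form of the chiral symmetry of~\cite{YC18}.
\end{rmk}

For approximate generation we need two definitions. For $m\ge1$, let
\begin{multline*}
\cC_m=\Big\{\Big[\frac{(XX^{\top})_{jk}}{\omega_j+\omega_k}\Big]_{j,k=1}^N:\ X\in\mathbb{C}^{N\times m},\ \omega\in\mathbb{R}^N,\\
\omega_j+\omega_k\ne0\text{ for all }j,k\Big\}.
\end{multline*}
Equivalently, $\cC_m$ consists of the symmetric $W$ with $\rank(\Omega W+W\Omega)\le m$ for some such $\Omega$. Its closure in $\mathbb{C}^{N\times N}$ is denoted by $\overline{\cC_m}$. The next definition records how frequencies can cluster on successively finer scales. Such nested clusters are familiar from compactifications of configuration spaces~\cite{FM94}.

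\begin{definition}\label{def:cell}
A \emph{cell} is an ordered pair $(\cI,\cJ)$ of subsets of $[N]$ that are either equal or disjoint. A \emph{splitting} of the cell is a function $\nu:\cI\cup\cJ\to\mathbb{R}$ such that $\nu_j+\nu_k\ne0$ for some $(j,k)\in\cI\times\cJ$. Its \emph{subcells} are
\[
\big(\{j\in\cI:\nu_j=t\},\ \{k\in\cJ:\nu_k=-t\}\big),\qquad t\in\mathbb{R}.
\]
Given a symmetric $W$, the cell is \emph{$m$-resolvable} if $\cI$ or $\cJ$ is empty, or if it has a splitting whose subcells are all $m$-resolvable and for which
\begin{equation}\label{eq:border}
\rank\begin{bmatrix}M&W_{\cI,\cJ^c}\\W_{\cI^c,\cJ}&0\end{bmatrix}\le m,\qquad
M=\big[(\nu_j+\nu_k)W_{jk}\big]_{j\in\cI,\,k\in\cJ}.
\end{equation}
\end{definition}

Passing to a subcell decreases $|\cI||\cJ|$, so the recursion is finite. Since $W$ is symmetric, $(\cI,\cJ)$ is $m$-resolvable if and only if $(\cJ,\cI)$ is.

\begin{thm}\label{thm:main}
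Let $N,K\ge1$, $W\in\mathbb{D}_N$ and $m=2K-1$. The following are equivalent.
\begin{enumerate}
\item[(i)] The state $\psi_W$ is approximable with $K$ channels.
\item[(ii)] The cell $([N],[N])$ is $m$-resolvable for $W$.
\item[(iii)] $W\in\overline{\cC_m}$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{(i) implies (ii).} Take a sequence of strictly stable systems, indexed by $n$, with $\eps\to0$. Stability is an open condition and $\eps$ is continuous in $\Omega$. So we may assume that $\omega_j+\omega_k\ne0$ for all $j,k$ in each system. We omit the index $n$ from the frequencies.

Let $(\cI,\cJ)$ be a cell with both sets nonempty. Its \emph{inner points} are $\omega_j$ $(j\in\cI)$ and $-\omega_k$ $(k\in\cJ)$. Its \emph{outer points} are $\omega_j$ $(j\notin\cI)$ and $-\omega_k$ $(k\notin\cJ)$. The inner points span an interval of length $\delta_n>0$ and midpoint $c_n$. Note that $c_n=0$ if $\cI=\cJ$. Call the cell \emph{isolated} if, along some subsequence, $|x-c_n|/\delta_n\to\infty$ for every outer point $x$. The cell $([N],[N])$ has no outer points, so it is isolated. We prove by induction on $|\cI||\cJ|$ that every isolated cell is $m$-resolvable.

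Along a further subsequence, the limits
\[
\nu_j=\lim\frac{\omega_j-c_n}{\delta_n}\quad(j\in\cI),\qquad
\nu_k=\lim\frac{\omega_k+c_n}{\delta_n}\quad(k\in\cJ)
\]
exist. They define a function on $\cI\cup\cJ$, since either the sets are disjoint or $c_n=0$. The numbers $\nu_j$ and $-\nu_k$ span an interval of length one, so $\nu$ is a splitting.

Apply Lemma~\ref{lem:bound} with $c=c_n$ and $\delta=\delta_n$. The value $f(\omega_j)$ tends to $(1+i\nu_j)^{-1}$ for $j\in\cI$ and to $0$ otherwise. The value $f(-\omega_k)$ tends to $(1-i\nu_k)^{-1}$ for $k\in\cJ$ and to $0$ otherwise. Hence $W^f$ converges, and its limit has rank at most $2K-1$. Because
\[
\frac1{1+i\nu_j}-\frac1{1-i\nu_k}=\frac{-i(\nu_j+\nu_k)}{(1+i\nu_j)(1-i\nu_k)},
\]
this limit becomes the bordered matrix in~\eqref{eq:border} after its rows and columns are permuted and multiplied by nonzero scalars. So~\eqref{eq:border} holds.

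Consider a subcell with both sets nonempty. Its inner points span an interval of length $o(\delta_n)$, and its outer points are at a distance at least a constant times $\delta_n$ from that interval. It is therefore isolated, and is $m$-resolvable by induction. This proves (ii).

\emph{(ii) implies (iii).} For a real diagonal $\Omega$, call a cell \emph{resonant} if it has the form $(\{j:\omega_j=\lambda\},\{k:\omega_k=-\lambda\})$ with both sets nonempty. Call a pair $(\Omega,X)$, with $X\in\mathbb{C}^{N\times m}$, \emph{admissible} if every resonant cell $(\cI,\cJ)$ is $m$-resolvable and satisfies
\begin{equation}\label{eq:adm}
X_{\cI}X_{\cJ}^{\top}=0,\qquad\col X_{\cI}=\col W_{\cI,\cJ^c}.
\end{equation}
To such a pair we attach the matrix $W'$ with entries
\[
W'_{jk}=\begin{cases}(XX^{\top})_{jk}/(\omega_j+\omega_k)&\text{if }\omega_j+\omega_k\ne0,\\ W_{jk}&\text{if }\omega_j+\omega_k=0.\end{cases}
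\]
By (ii), the pair $(0,0)$ is admissible, and it has $W'=W$. We show that an admissible pair with a resonant cell can be replaced by one with fewer index pairs satisfying $\omega_j+\omega_k=0$, at the cost of an arbitrarily small change in $W'$. After at most $N^2$ such steps we have $W'\in\cC_m$, which proves (iii).

Let $(\cI,\cJ)$ be resonant, and take $\nu$ and $M$ from Definition~\ref{def:cell}. The cell $(\cJ,\cI)$ is resonant too. By~\eqref{eq:adm} for both cells, the rank in~\eqref{eq:border} does not change if the borders are replaced by $X_{\cI}$ and $X_{\cJ}^{\top}$. So Lemma~\ref{lem:deform} applies to $X_{\cI}$, $X_{\cJ}$ and $M$; we use its symmetric version if $\cI=\cJ$. For small $t>0$, replace $X_{\cI}$ and $X_{\cJ}$ by the resulting matrices $X_{\cI}(t)$ and $X_{\cJ}(t)$, and replace $\omega_j$ by $\omega_j+t\nu_j$ for $j\in\cI\cup\cJ$. All other rows and frequencies are kept.

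For $(j,k)\in\cI\times\cJ$, the new frequency sum is $t(\nu_j+\nu_k)$ and the new entry of $XX^{\top}$ is $t(\nu_j+\nu_k)W_{jk}$. Thus $W'_{jk}=W_{jk}$ as before, and at least one frequency sum has become nonzero. Entries of $W'$ in the other resonant cells do not change. Entries whose frequency sum was already nonzero converge to their old values as $t\downarrow0$.

It remains to check admissibility. For small $t$, each new resonant cell is an untouched old one, a subcell $(\cI',\cJ')$ of $(\cI,\cJ)$, or the reverse $(\cJ',\cI')$ of a subcell. All of these are $m$-resolvable and satisfy the first condition in~\eqref{eq:adm}. For a subcell, Lemma~\ref{lem:deform} gives
\[
\col X_{\cI'}(t)=\col[M_{\cI',\cJ}\ \ W_{\cI',\cJ^c}].
\]
Since $\nu$ is constant on $\cI'$, column $k$ of $M_{\cI',\cJ}$ is zero for $k\in\cJ'$ and is a nonzero multiple of $W_{\cI',\{k\}}$ for $k\in\cJ\setminus\cJ'$. The column space is therefore $\col W_{\cI',(\cJ')^c}$, as required. The reversed subcells are treated in the same way.

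\emph{(iii) implies (i).} If $m\ge N$, then $\cC_m$ contains every symmetric matrix, so we may assume $K\le N$. The approximable states form a closed set. It therefore suffices to verify the hypotheses of Lemma~\ref{lem:zeno} on a dense subset of $\cC_m\cap\mathbb{D}_N$. By perturbing $\Omega$, we may assume that its diagonal entries are distinct, and we fix this $\Omega$.

For vectors $x_1,x_2$ we have $x_1x_1^{\top}+x_2x_2^{\top}=uv^{\top}+vu^{\top}$, where $u,v=(x_1\pm ix_2)/\sqrt2$. Grouping $2K-2$ columns of $X$ in pairs thus puts $XX^{\top}$ in the form~\eqref{eq:yzw}. Regard $W$ as a function of $(y,z,w)$. The set on which $\|W\|<1$ is open and star-shaped, hence connected, and $E$ and $G$ are real analytic on it. Let $d=\det((Ey)^{\dagger}Ey)$, with $d=1$ if $K=1$. By Cramer's rule, $d\,\Pi$ is real analytic. So are $G'=d^2\,\Pi G\Pi$ and
\[
\varphi=\det\big[Ey\ \ \ Ew\ \ \ G'Ew\ \ \cdots\ \ (G')^{N-K}Ew\big].
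\]
If $\varphi\ne0$, then $(G_0,w_0)$ is controllable.

To see that $\varphi$ is not identically zero, let $y$ be $t$ times the first $K-1$ columns of $I$, let $z=0$, and let $w=t[1\ \cdots\ 1]^{\top}$. As $t\to0$, we have $E\to I$ and $G\to\Omega$. After division by a power of $t$, $\varphi$ tends to the Vandermonde determinant of $\omega_K,\dots,\omega_N$, which is nonzero. By analyticity, $\varphi\ne0$ on a dense set. This proves (i).
\end{proof}

\begin{rmk}
Lemma~\ref{lem:zeno} explains the number $2K-1$. Each of the $K-1$ strongest channels holds one mode in its vacuum and so suppresses every pair-creation term involving that mode. This accounts for rank two per channel. The last channel must also cool the remaining modes, and it accounts for rank one. Lemma~\ref{lem:bound} shows that no choice of scales can do better.
\end{rmk}

The two theorems allow us to compare the costs of exact and approximate generation.

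\begin{coro}\label{cor:count}
\begin{enumerate}
\item[(a)] $K_{\rm a}(W)\le\lfloor N/2\rfloor+1$ for every $W\in\mathbb{D}_N$.
\item[(b)] For Lebesgue-almost every $W\in\mathbb{D}_N$, we have $K_{\rm e}(W)=N$ and $K_{\rm a}(W)>(N+1-\sqrt N)/2$.
\item[(c)] $K_{\rm a}(\diag[W_1,W_2])=\max\{K_{\rm a}(W_1),K_{\rm a}(W_2)\}$.
\end{enumerate}
\end{coro}

\begin{proof}
(a) For $K=\lfloor N/2\rfloor+1$ we have $2K-1\ge N$.

(b) Almost every $W$ has no zero entry, so $n_0=N$. For $m\le N$, the complex symmetric matrices of rank at most $m$ have real codimension $(N-m)(N-m+1)$. Up to a common scaling, $\Omega$ contributes $N-1$ real parameters. Hence the semialgebraic set $\cC_m$ has codimension at least $(N-m)(N-m+1)-(N-1)$, and so does its closure~\cite[Section~2.8]{BCR98}. This number is positive when $m=2K-1\le N-\sqrt N$.

(c) A principal submatrix of a member of $\cC_m$ is again of the form defining $\cC_m$, which gives one inequality. For the other, let $W_1$ and $W_2$ be of that form, with data $(\Omega_1,X_1)$ and $(\Omega_2,X_2)$. Stack $X_1$ on $tX_2$ and use the frequencies $\diag[\Omega_1,t^2\Omega_2]$. The diagonal blocks of the resulting matrix are $W_1$ and $W_2$, and the other blocks tend to zero as $t\to0$. Now take closures.
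\end{proof}

For a single channel, Theorem~\ref{thm:main} says that the approximable states are the limits in $\mathbb{D}_N$ of the Cauchy matrices $[w_jw_k/(\omega_j+\omega_k)]$. Two cases can be made fully explicit.

\begin{coro}\label{cor:one}
\begin{enumerate}
\item[(a)] A state with $W\in\mathbb{D}_2$ is approximable with one channel if and only if $W_{12}=0$ or $W_{11}W_{22}/W_{12}^2\in(-\infty,0]\cup[1,\infty)$.
\item[(b)] Let $\mathcal G$ be a graph on $[N]$ without loops. All states whose graph is contained in $\mathcal G$ are approximable with one channel if and only if $\mathcal G$ is a forest.
\end{enumerate}
\end{coro}

\begin{proof}
(a) Membership in $\cC_1$ means that
\[
4\omega_1\omega_2W_{11}W_{22}=(\omega_1+\omega_2)^2W_{12}^2
\]
for some real $\omega_1,\omega_2$ with $\omega_1\omega_2(\omega_1+\omega_2)\ne0$. The ratio $(\omega_1+\omega_2)^2/(4\omega_1\omega_2)$ takes exactly the values in $(-\infty,0)\cup[1,\infty)$. For $W_{12}\ne0$, taking the closure adds the value $0$. The case $W_{12}=0$ follows from Corollary~\ref{cor:count}(a) and (c).

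(b) Let $W\in\cC_1$ have distinct frequencies and all $w_j\ne0$; such matrices are dense in $\cC_1$. Fix an index $j$ and $c\in\mathbb{C}$. Add a mode with $\omega_{N+1}=t-\omega_j$ and $w_{N+1}=tc/w_j$. As $t\to0$, the new row tends to the row with $c$ in position $j$ and zeros elsewhere. So membership in $\overline{\cC_1}$ is preserved when a leaf or an isolated vertex is attached. By induction, every forest has the stated property.

Suppose that $\mathcal G$ has an even cycle $j_1,\dots,j_{2l}$. The product
\[
W_{j_1j_2}\bar W_{j_2j_3}\cdots W_{j_{2l-1}j_{2l}}\bar W_{j_{2l}j_1}
\]
is real on $\cC_1$, and hence on its closure. It is not real for all $W$ supported on $\mathcal G$.

Suppose that $\mathcal G$ has an odd cycle, and let $W$ have graph $\mathcal G$. If $\psi_W$ were approximable with one channel, there would be a smallest set $\cI$ containing the cycle such that $(\cI,\cI)$ is $1$-resolvable. The matrix $M$ in~\eqref{eq:border} is symmetric, has zero diagonal and has rank at most one, so $M=0$. Thus $\nu$ alternates in sign along the odd cycle, and vanishes on it. The subcell with $t=0$ then contradicts the minimality of $\cI$.
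\end{proof}

\begin{rmk}\label{rmk:cost}
If $K_{\rm a}(W)\le K<K_{\rm e}(W)$, then along every approximating sequence the slowest decay rate of $\cA$ is $o(\|\Omega\|+\|B\|^2)$. Indeed, rescaling time does not change the steady state, so we may assume $\|\Omega\|+\|B\|^2=1$. If the decay rate stayed bounded below on a subsequence, a limit point would be a strictly stable system with $\eps=0$.
\end{rmk}

\section{Example}\label{sec:example}
\begin{exam}
Take equally spaced frequencies $\omega_j=j-\frac12$ and $w=\frac12[1\ \cdots\ 1]^{\top}$. The corresponding member of $\cC_1$ is
\[
W_{jk}=\frac1{4(j+k-1)},
\]
and $\|W\|\le\pi/4$ by Hilbert's inequality. No entry vanishes. So $\psi_W$ is entangled across every bipartition, and its exact generation requires $N$ channels.

From $W\Omega=ww^{\top}-\Omega W$ we get $G=E\Omega E^{-1}+Ew\,(w^{\top}\bar WE)$. Thus $(G,Ew)$ is obtained from the controllable pair $(\Omega,w)$ by a similarity and a state feedback, and is itself controllable. By Lemma~\ref{lem:zeno}, the single coupling operator
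\[
\hat L=\mu\,w^{\dagger}(I-W\bar W)^{-1}(\hat a-W\hat a^{\#}),\qquad\mu^2>2,
\]
gives a strictly stable system with $\|V-I\|\le2/(\mu^2-2)$ for every $N$. The same argument applies to every Cauchy matrix in $\mathbb{D}_N$ with distinct frequencies and all $w_j\ne0$.
\end{exam}

\begin{exam}
Let the graph of $W\in\mathbb{D}_3$ be the path with edges $12$ and $23$. Theorem~\ref{thm:exact} gives $K_{\rm e}=2$. To apply the recursive test, split $([3],[3])$ with $\nu=(1,-1,1)$. Then $M=0$, and the subcells with both sets nonempty are $(\{1,3\},\{2\})$ and its reverse. Split this cell with $\nu=(1,0,2)$. Both borders in~\eqref{eq:border} vanish and $M$ has one column, so the rank is one. Every remaining subcell has an empty set. Hence $K_{\rm a}=1$. The two splittings correspond to the frequencies $(1+t,\,-1,\,1+2t)$ with $t$ small.
\end{exam}

\begin{exam}
Let $W\in\mathbb{D}_3$ have zero diagonal and all other entries equal to $1/4$, so that $\gamma=3$. Then $K_{\rm e}=3$, and Corollaries~\ref{cor:count} and~\ref{cor:one} give $K_{\rm a}=2$.

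Lemma~\ref{lem:bound} shows how far a single channel must stay from this state. Stability requires $\Omega\ne0$, since otherwise $\rank\cA\le2$. Take $c=0$ and $\delta=\|\Omega\|$. The identity
\[
2\omega_1=(\omega_1+\omega_2)+(\omega_1+\omega_3)-(\omega_2+\omega_3)
\]
and its permutations show that $|\omega_j+\omega_k|\ge2\delta/3$ for some $j\ne k$. The corresponding $2\times2$ principal submatrix of $W^f$ has zero diagonal, and its other two entries have modulus at least $|\omega_j+\omega_k|/(8\delta)\ge1/12$. So $\sigma_2(W^f)\ge1/12$. Every strictly stable one-channel system subject to (C1) therefore has $\eps\ge1/84$.
\end{exam}

\section{Conclusion}\label{sec:conclusion}
For uncoupled oscillators with $K$ linear vacuum channels, we have found all zero-mean pure Gaussian states that can be generated exactly, and all that can be generated to arbitrary accuracy. The first class is determined by the graph of $W$. The second is determined by the closure of the Cauchy-like matrices of displacement rank at most $2K-1$, and is much larger even for one channel.

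The approximation results rely on unrestricted parameter ratios and on the absence of other noise. We have not determined the best relaxation rate for a given error. That rate would indicate how much thermal noise can be tolerated. The corresponding characterization for mixed target states is also left open.

\end{document}
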